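# The Cost of Semidefinite Relaxation for the Linear Response Minimization Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

By the minimization principle of Bai and Li, the sum of the $k$ smallest positive eigenvalues of the linear response eigenvalue problem is a concave function of its two $n\times n$ coefficient matrices. For a symmetric matrix, the corresponding sum is the value of a semidefinite program of order $2n$ in which the matrix enters linearly. We bound the order of such programs for the linear response problem from both sides. For large $n$ and every $2\le k\le n-1$, the order must exceed $\exp(n^c)$, where $c>0$ is an absolute constant. This holds even if the eigenvalues of both matrices lie in $[1,n^2]$ and an error by a factor $n^c$ is tolerated. If they lie in $[1,\kappa]$ with $\kappa\ge2$, then order $n^{O(\kappa\log(\kappa/\varepsilon))}$ suffices for relative error $\varepsilon$. Hence, for $2\le k\le n/2$ and fixed accuracy, quasi-polynomial order is possible exactly when $\kappa$ is polylogarithmic in $n$.

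**2020 Mathematics Subject Classification.** Primary 15A42, 90C22. Secondary 65F15, 68Q17.

**Key words and phrases.** linear response eigenvalue problem, minimization principle, semidefinite programming, positive semi-definite rank, sum of squares, symplectic eigenvalue.

## 1 Introduction

Let $K$ and $M$ be real symmetric positive definite $n\times n$ matrices. Our subject is the *linear response (LR) eigenvalue problem*

$$Hz\equiv\begin{pmatrix}0&K\\ M&0\end{pmatrix}z=\lambda z. \tag{1.1}$$

Its eigenvalues are $\pm\lambda_i$ with $0<\lambda_1\le\cdots\le\lambda_n$. In the random phase approximation, the $\lambda_i$ are the excitation energies of a many-particle system.

Extending a result of Thouless [24] for $\lambda_1$, Bai and Li [2] proved that

$$s_k(K,M)\stackrel{\rm def}{=}\sum_{i=1}^k\lambda_i=\frac12\min_{U^{\rm T}V=I_k}\operatorname{trace}(U^{\rm T}KU+V^{\rm T}MV), \tag{1.2}$$

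where $U,V\in\mathbb R^{n\times k}$. An equivalent formula appears in Uhlmann's work on partial fidelities [25]. Related principles hold for definite pencils [13] and for symplectic eigenvalues [4, 12]. The aim of [2] was to give (1.1) the variational theory of the symmetric eigenvalue problem, and these principles now support several optimization methods [3, 20, 22, 26].

The symmetric principle has a further property: its nonconvex constraint can be replaced by linear matrix inequalities without loss. For a symmetric $n\times n$ matrix $\Xi$, the sum of the $k$ smallest eigenvalues equals [1, 17]

$$\min\{\operatorname{trace}(\Xi P)\,:\,0\preceq P\preceq I,\ \operatorname{trace}(P)=k\}. \tag{1.3}$$

This density matrix form and its dual allow one to optimize eigenvalue sums, and to combine them with other convex constraints, by semidefinite programming.

By (1.2), $s_k$ is concave in $(K,M)$. For $k=1$ and $k=n$ it also has a small semidefinite description:

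$$s_1=\max\left\{t:\begin{pmatrix}K&tI\\ tI&M\end{pmatrix}\succeq0\right\},\qquad s_n=\max\left\{\operatorname{trace}(X):\begin{pmatrix}K&X\\ X^{\rm T}&M\end{pmatrix}\succeq0\right\}. \tag{1.4}$$

The first formula restates Thouless's principle, and the second is the program for the quantum fidelity [27]. We ask what happens for $1<k<n$, the case for which (1.2) was designed.

We allow approximation, and we consider only data of bounded condition:

$$\mathcal P_{n,\kappa}=\{(K,M)\,:\,I\preceq K\preceq\kappa I,\ I\preceq M\preceq\kappa I\}.$$

A function $f$ on $\mathcal P_{n,\kappa}$ is *given by a program of order $m$* if

$$f(K,M)=\sup\{t\,:\,(K,M,t,w)\in\mathcal A\ \text{ and }\ L(K,M,t,w)\succeq0\ \text{ for some } w\}. \tag{1.5}$$

Here $w$ is a vector of any finite length, $\mathcal A$ is an affine subspace, and $L$ is an affine map into the symmetric $m\times m$ matrices. The coefficients may be arbitrary real numbers. Relaxations written as a minimum, like (1.3), are included by duality (Remark 2.1).

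We prove three results.

1. **Lower bound** (Theorem 3.1). Let $2\le k\le n-1$, and suppose that
$$\mu=\min\{n,\ \kappa(n-k)/n\} \tag{1.6}$$
exceeds an absolute constant. Then every program that approximates $s_k$ on $\mathcal P_{n,\kappa}$ within a factor $\mu^c$ has order greater than $\exp(\mu^c)$, where $c>0$ is absolute.

2. **Upper bound** (Theorem 3.3). For $\kappa\ge2$ and $0<\varepsilon<1$, relative error $\varepsilon$ is attained with order $n^{O(\kappa\log(\kappa/\varepsilon))}$, and also with order $(\kappa/\varepsilon)^{O(n^2)}$. Thus, for $2\le k\le n/2$ and fixed $\varepsilon$, the logarithm of the least order lies between two fixed powers of $\min\{n,\kappa\}$, up to logarithmic factors.

3. **A lifting theorem with side information** (Theorem 2.1). It turns lower bounds on the degree of approximate sums of squares into lower bounds on positive semi-definite rank. It needs the values of a matrix on only an exponentially small fraction of its entries, together with a polynomial bound on the rest.

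Thus the analogy between the two eigenvalue problems breaks down at (1.3), already for $\lambda_1+\lambda_2$. This happens although $s_k$ is concave and can be evaluated by one Cholesky factorization and one symmetric eigendecomposition.

Many concave matrix functions do have small semidefinite descriptions [9]. Convex semialgebraic sets with no exact description were first found by Scheiderer [19], and further examples are in [6, 8, 16]. Those theorems do not bound the cost of approximation on a compact set, where finite programs always exist.

The closest work in method is that of Lee, Raghavendra, and Steurer [15]. They proved lower bounds of the form $\exp(n^c)$ for polytopes of hard combinatorial problems, and we owe to them the plan of reducing a factorization to a sum of squares of low degree. Their theorem concerns a fully specified pattern matrix. The matrices that we obtain from (1.2) have the required values only on a thin set of entries, as in Rothvoss's work on linear programs for matching [18]. We handle this by estimating the derivatives of the square root of a smoothed factor, in place of the entropy argument of [15].

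Section 2 collects basic facts and proves the lifting theorem. Section 3 states the bounds for the LR problem, and section 4 gives concluding remarks. The longer proofs are in appendix A.

We write $[q]=\{1,\dots,q\}$, $\mathbf 1$ for the vector of ones, and $e_j$ for the $j$th column of $I$. The norms $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms, and $\|\cdot\|$ is the norm of a Euclidean space. Entries and submatrices are written $X_{(i,j)}$ and $X_{(:,1:k)}$. The symbols $\oplus$, $\otimes$, and $\mathsf E$ denote direct sum, Kronecker product, and expectation. Logarithms are natural.

## 2 Basic theory and positive semi-definite rank

### 2.1 Basic theory

By [2, Theorem 2.3], there is a nonsingular $T$ such that

$$K=T^{\rm T}\Lambda T,\qquad M=T^{-1}\Lambda T^{-\rm T},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n). \tag{2.1}$$

Conversely, if $K$ and $M$ have this form with any positive diagonal $\Lambda$, then the diagonal entries of $\Lambda$ are the positive eigenvalues of $H$. The minimum in (1.2) is attained at

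$$U=(T^{-1})_{(:,1:k)},\qquad V=(T^{\rm T})_{(:,1:k)}. \tag{2.2}$$

On $\mathcal P_{n,\kappa}$ we have $1\le\lambda_i\le\kappa$. Hence (2.1) gives

$$T^{\rm T}T\preceq\kappa I,\qquad T^{-1}T^{-\rm T}\preceq\kappa I. \tag{2.3}$$

The *positive semi-definite (psd) rank* of a finite nonnegative matrix $F=(F(x,y))$ is the least $m$ such that

$$F(x,y)=\operatorname{trace}(R_xS_y) \tag{2.4}$$

with $m\times m$ matrices $R_x,S_y\succeq0$. It is subadditive and invariant under transposition. The next two lemmas are known, the first from [10, 11] and the second, in a similar form, from [7]. We include their short proofs.

**Lemma 2.1.** *Let $\mathcal F=\{w\in\mathcal A:L(w)\succeq0\}$, where $\mathcal A$ is an affine space and $L$ is an affine map into the symmetric $m\times m$ matrices. Take finitely many points $w_y\in\mathcal F$ and finitely many affine functions $\phi_x$ that are nonnegative on $\mathcal F$. Then the matrix $(\phi_x(w_y))$ has psd rank at most $m+1$.*

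*Proof.* Replace $\mathcal A$ by the affine hull of $\mathcal F$, and let $w_0$ be a relative interior point of $\mathcal F$. Every $L(w)$ with $w\in\mathcal A$ annihilates the kernel of $L(w_0)$. After compressing $L$, we may therefore assume $L(w_0)\succ0$. Strong duality gives $R_x\succeq0$ and $r_x\ge0$ with

$$\phi_x(w)=\operatorname{trace}(R_xL(w))+r_x\quad\text{for all } w\in\mathcal A. \tag{2.5}$$

Use the factors $R_x\oplus r_x$ and $L(w_y)\oplus1$. □

**Remark 2.1.** Suppose $f(K,M)$ is the infimum of $\frac12\operatorname{trace}(KP(w)+MQ(w))$ over a nonempty set $\mathcal F$ as above, with $P$ and $Q$ affine. By (2.5), $f(K,M)$ is the supremum of those $t$ for which this objective minus $t$ equals $\operatorname{trace}(RL(w))$ on $\mathcal A$ for some $R\succeq0$. So $f$ is given by a program of order at most $m$. This covers every relaxation of (1.2) that replaces $(UU^{\rm T},VV^{\rm T})$ by variables $(P,Q)$ subject to fixed linear matrix inequalities. ◇

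**Lemma 2.2.** *If $F$ has psd rank $m\ge1$ and entries at most $\Delta$, then (2.4) holds with $R_x\preceq I$ and $\operatorname{trace}(S_y)\le m\Delta$.*

*Proof.* Since $m$ is minimal, the ranges of the $R_x$ span $\mathbb R^m$. Let $R_*$ maximize the determinant over the convex hull of the $R_x$. Optimality gives $\operatorname{trace}(R_*^{-1}R_x)\le m$ for every $x$. Apply a congruence to the $R_x$, and the contragredient congruence to the $S_y$, so that $R_*=I/m$. Then $\operatorname{trace}(R_x)\le1$ and $\operatorname{trace}(S_y)=m\operatorname{trace}(R_*S_y)\le m\Delta$. □

### 2.2 The square root of a smoothed factor

Let $x$ range over $[q]^{p\times N}$. We call its rows *groups* and its entries *letters*. Fix $\beta>0$. For $\theta\in\mathbb R^{p\times N}$, let $\mathsf E_\theta$ denote expectation when the $x_{ij}$ are independent and

$$\Pr(x_{ij}=a)\ \text{ is proportional to }\ \exp(-\beta(a-\theta_{ij})^2),\qquad a\in[q]. \tag{2.6}$$

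A vector $J\in[N]^p$ selects one position in each group. For $\mathcal T\subseteq[p]$ put

$$\partial_{\mathcal T,J}=\prod_{i\in\mathcal T}\frac{\partial}{\partial\theta_{iJ_i}}.$$

We write $\mathsf E_J$ for the average over $J$.

The following estimate gains a power of $N$ with each derivative, while the order $m$ of the matrices enters only once.

**Lemma 2.3.** *Let $N$ be sufficiently large, $1\le d\le p\le N^{1/20}$, and $\delta=N^{-d/16}$. Let $R_x$ be $m\times m$ matrices with $\delta I\preceq R_x\preceq I$, and put $\Psi(\theta)=(\mathsf E_\theta R_x)^{1/2}$. Then, for every $\theta$ and every $\mathcal T\subseteq[p]$ of size $d$,*

$$\Big(\mathsf E_J\|\partial_{\mathcal T,J}\Psi(\theta)\|_{\rm F}^2\Big)^{1/2}\le\sqrt m\,\big(3\beta qd\,N^{-1/8}\big)^d. \tag{2.7}$$

*Proof.* Put $\bar R=\mathsf E_\theta R_x$ and $\chi_{ij}(x)=(x_{ij}-\mathsf E_\theta x_{ij})/q$. The $\chi_{ij}$ are independent, have mean zero, and lie in $[-1,1]$. Differentiating the product measure (2.6) gives

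$$\partial_{\mathcal S,J}\bar R=(2\beta q)^{|\mathcal S|}\,\mathsf E_\theta\Big[R_x\prod_{i\in\mathcal S}\chi_{iJ_i}(x)\Big],\qquad \mathcal S\subseteq[p].$$

Fix $t>0$. Let $G=(\bar R+tI)^{-1}$ and $\widetilde R_x=(1+t)G^{1/2}R_xG^{1/2}$. Since $\delta I\preceq\bar R\preceq I$,

$$0\preceq\widetilde R_x\preceq\delta^{-1}I,\qquad \mathsf E_\theta\widetilde R_x\preceq I. \tag{2.8}$$

Define the symmetric matrices

$$\Gamma_{\mathcal S}=\mathsf E_\theta\Big[\widetilde R_x\prod_{i\in\mathcal S}\chi_{iJ_i}(x)\Big].$$

Note that $\Gamma_{\mathcal S}$ depends on $J$ only through the $J_i$ with $i\in\mathcal S$. Repeated use of $\partial G=-G(\partial\bar R)G$ yields

$$\partial_{\mathcal T,J}G=(2\beta q)^d\sum_{(\mathcal S_1,\dots,\mathcal S_h)}\frac{(-1)^h}{(1+t)^h}\,G^{1/2}\,\Gamma_{\mathcal S_1}\cdots\Gamma_{\mathcal S_h}\,G^{1/2}. \tag{2.9}$$

The sum is over the ordered partitions of $\mathcal T$ into nonempty sets. There are at most $d^d$ of them.

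For a nonempty $\mathcal S\subseteq\mathcal T$, consider the linear map $\mathcal E_{\mathcal S}(X)=\mathsf E_J[\Gamma_{\mathcal S}X\Gamma_{\mathcal S}]$. If $x'$ is an independent copy of $x$, the matrix of this map is

$$\mathsf E_J[\Gamma_{\mathcal S}\otimes\Gamma_{\mathcal S}]=\mathsf E_\theta\Big[(\widetilde R_x\otimes\widetilde R_{x'})\prod_{i\in\mathcal S}c_i\Big],\qquad c_i=\frac1N\sum_{j=1}^N\chi_{ij}(x)\chi_{ij}(x').$$

Put $\tau=N^{-1/4}$. We always have $|c_i|\le1$, and Hoeffding's inequality gives $\Pr(|c_i|>\tau)\le2e^{-\sqrt N/2}$. Split the expectation according to whether $|c_i|\le\tau$ for all $i\in\mathcal S$. Because $\widetilde R_x\otimes\widetilde R_{x'}\succeq0$, the bounds (2.8) show that the spectral norm of this matrix is at most

$$\tau^{|\mathcal S|}+2d\,\delta^{-2}e^{-\sqrt N/2}\le2\tau^{|\mathcal S|}.$$

The last inequality holds for large $N$, since $d\le N^{1/20}$.

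The factors of a product in (2.9) depend on disjoint sets of coordinates of $J$. Therefore

$$\mathsf E_J\|\Gamma_{\mathcal S_1}\cdots\Gamma_{\mathcal S_h}\|_{\rm F}^2=\operatorname{trace}\big(\mathcal E_{\mathcal S_1}\circ\cdots\circ\mathcal E_{\mathcal S_h}(I)\big)\le\|I\|_{\rm F}^2\,(2\tau)^d=m(2\tau)^d.$$

Using $\|G\|_2\le1/t$ and $h\ge1$ in (2.9), we get

$$\Big(\mathsf E_J\|\partial_{\mathcal T,J}G\|_{\rm F}^2\Big)^{1/2}\le\frac{\sqrt m\,(3\beta qd\,N^{-1/8})^d}{t(1+t)}.$$

Finally, $\Psi=\frac1\pi\int_0^\infty(I-tG)\,t^{-1/2}\,dt$. Differentiate under the integral and apply Minkowski's inequality. Since $\frac1\pi\int_0^\infty t^{-1/2}(1+t)^{-1}dt=1$, this proves (2.7). □

### 2.3 Lifting with side information

Consider matrices $F$ whose rows are indexed by $x\in[q]^{p\times N}$ and whose columns are indexed by

$$y=(J,\omega),\qquad J\in[N]^p,\quad\omega\in[q-1]^{p\times N}.$$

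Write $x_J=(x_{1J_1},\dots,x_{pJ_p})$ for the selected letters. We say that $x$ and $y$ are *compatible* if

$$x_{ij}\in\{\omega_{ij},\,\omega_{ij}+1\}\quad\text{whenever } j\ne J_i.$$

Thus $\omega$ is side information that locates each unselected letter up to two consecutive values. For $q=2$ all pairs are compatible, and we are essentially in the setting of [15].

A map from $[q]^p$ to a Euclidean space has *degree less than $d$* if it is a sum of maps, each of which depends on fewer than $d$ coordinates.

**Theorem 2.1.** *For every $q\ge2$ and $C\ge1$ there is $N_0$ with the following property. Let $N\ge N_0$ and $1\le d\le p\le N^{1/20}$. Suppose $F$ has entries in $[0,N^C]$ and psd rank at most $N^{d/16-C-2}$. Then there is a map $\Phi$ of degree less than $d$ such that, for every $z\in[q]^p$,*

$$\min F(x,y)-\frac1N\le\|\Phi(z)\|^2\le\max F(x,y)+\frac1N, \tag{2.10}$$

*where the minimum and maximum are over the compatible pairs with $x_J=z$.*

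*Proof.* We may assume $F\ne0$. Let $m$ be its psd rank, and put

$$\Delta=N^C,\qquad\delta=N^{-d/16},\qquad\beta=(\log N)^2.$$

Then $\delta m\Delta\le N^{-2}$. Take the factors of Lemma 2.2 and replace $R_x$ by $(1-\delta)R_x+\delta I$. This changes each $\operatorname{trace}(R_xS_y)$ by at most $N^{-2}$, and the new $R_x$ satisfy the hypothesis of Lemma 2.3.

Choose $J\in[N]^p$ and $\theta\in[1,q)^{p\times N}$ independently and uniformly. Put $y=(J,\lfloor\theta\rfloor)$. For $z\in[q]^p$, obtain $\theta^z$ from $\theta$ by replacing each selected entry $\theta_{iJ_i}$ by $z_i$. Define

$$\Phi_0(z)=\Psi(\theta^z)\,S_y^{1/2}.$$

We regard $\Phi_0(z)$ as a square-integrable function of $(J,\theta)$ with the Frobenius norm. These finitely many functions span a Euclidean space, and

$$\|\Phi_0(z)\|^2=\mathsf E_{J,\theta}\,\mathsf E_{\theta^z}\operatorname{trace}(R_xS_y).$$

Under (2.6), a letter at distance at least $1$ from $\theta^z_{ij}$ has probability at most $e^{-3\beta/4}$, because some letter is at distance at most $1/2$. So, except with probability $pNq\,e^{-3\beta/4}\le N^{-C-2}$, the pair $(x,y)$ is compatible and $x_J=z$. Hence $\Phi_0$ satisfies (2.10) with $2N^{-2}$ in place of $1/N$.

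It remains to lower the degree. Let $P_i$ be the operator that sets $z_i$ equal to $1$, and let $D_i={\rm id}-P_i$. Expand $\prod_i(P_i+D_i)$. Group the terms with at least $d$ factors $D_i$ according to the first $d$ of them. This gives

$${\rm id}=\sum_{|\mathcal T|<d}\ \prod_{i\in\mathcal T}D_i\prod_{i\notin\mathcal T}P_i\ +\ \sum_{|\mathcal T|=d}\ \prod_{i\in\mathcal T}D_i\prod_{\substack{i\notin\mathcal T\\ i<\max\mathcal T}}P_i. \tag{2.11}$$

Let $\Phi$ be the first sum applied to $\Phi_0$. It has degree less than $d$.

Fix $z$, and apply one term of the second sum to $\Psi(\theta^z)$. The result is the integral of $\partial_{\mathcal T,J}\Psi$ over the box $\prod_{i\in\mathcal T}[1,z_i]$ in the selected entries of the groups in $\mathcal T$. Each other selected entry is held at $1$ or $z_i$.

Take norms under the integral and enlarge the box to $[1,q]^d$. The mean square of the result over $(J,\theta)$ is then at most

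$$q^{2d}\,\mathsf E\|\partial_{\mathcal T,J}\Psi(\vartheta)\|_{\rm F}^2,$$

where the random point $\vartheta$ has independent uniform entries in *all* positions of the groups in $\mathcal T$. In particular, $\vartheta$ is independent of $(J_i)_{i\in\mathcal T}$, so Lemma 2.3 applies conditionally on $\vartheta$. The whole second sum therefore has root mean square at most

$$\binom pd q^d\sqrt m\,(3\beta qd\,N^{-1/8})^d\le\sqrt m\,(3e\,pq^2\beta N^{-1/8})^d\le\sqrt m\,\delta.$$

Since $S_y$ does not depend on $z$ and $\|S_y^{1/2}\|_2\le\sqrt{m\Delta}$,

$$\|\Phi_0(z)-\Phi(z)\|\le m\delta\sqrt\Delta\le N^{-2}/\sqrt\Delta.$$

Also $\|\Phi_0(z)\|^2\le2\Delta$. So $\|\Phi(z)\|^2$ and $\|\Phi_0(z)\|^2$ differ by at most $4N^{-2}$, and (2.10) follows. □

## 3 Semidefinite relaxations of the minimization principle

For the symmetric eigenvalue problem, the program (1.3) has order $2n$. It is exact for every $k$, whatever the conditioning of the matrix. We now state the corresponding results for (1.1).

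### 3.1 Lower bounds

**Theorem 3.1.** *There are absolute constants $c>0$ and $\mu_0$ with the following property. Let $2\le k\le n-1$, and suppose*

$$\mu=\min\{n,\ \kappa(n-k)/n\}\ge\mu_0.$$

*If $f$ is given by a program of order $m$ and*

$$\mu^{-c}s_k\le f\le s_k\quad\text{on }\mathcal P_{n,\kappa}, \tag{3.1}$$

*then $m>\exp(\mu^c)$.*

*Proof.* See appendix A. □

For $\kappa=n^2$ we have $\mu=n$ for all these $k$. In view of (1.4), the values $k=1$ and $k=n$ are therefore the only ones for which programs of polynomial order exist.

**Remark 3.1.** The quantity $\mu'=\kappa(n-k)/n$ cannot be avoided in the theorem. On $\mathcal P_{n,\kappa}$,

$$ks_1\le s_k\le\kappa\,ks_1,\qquad s_k\le s_n\le\Big(1+\frac{\kappa(n-k)}k\Big)s_k.$$

Use the first pair of inequalities if $k\le n/2$ and the second otherwise. They show that a program of order $2n$ always approximates $s_k$ within the factor $1+2\mu'$. When $\mu_0\le\mu'\le n$, Theorem 3.1 says that no program of order $\exp(\mu^c)$ reduces this factor to $\mu^c$. ◇

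The difficulty does not come from a wide spread of the eigenvalues of $H$. It persists when $H$ has only two distinct positive eigenvalues, in the ratio $2$.

**Theorem 3.2.** *Let $k=2$, and let $c$, $\mu_0$, and $\mu\ge\mu_0$ be as in Theorem 3.1. Suppose $f\le s_2$ on $\mathcal P_{n,\kappa}$ and $f$ is given by a program of order at most $\exp(\mu^c)$. Then some $(K,M)\in\mathcal P_{n,\kappa}$ satisfies*

$$\lambda_2=\cdots=\lambda_n=2\lambda_1\qquad\text{and}\qquad f(K,M)\le(2+\mu^{-c})\lambda_1.$$

*Proof.* See appendix A. □

At this pair $s_2=3\lambda_1$. The program gives essentially no more than the bound $2\lambda_1$ that follows from Thouless's principle.

### 3.2 Upper bounds

**Theorem 3.3.** *Let $1\le k\le n$, $\kappa\ge2$, $0<\varepsilon<1$, and $D=\lceil\kappa\log(2\kappa/\varepsilon)\rceil$. There is a function $f$ with*

$$(1-\varepsilon)s_k\le f\le s_k\quad\text{on }\mathcal P_{n,\kappa} \tag{3.2}$$

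*that is given by a program of order at most*

$$\min\big\{(2n)^{4D+4},\ (5\kappa/\varepsilon)^{n(n+1)}\big\}.$$

*Proof.* See appendix A. □

The first program is a sum-of-squares relaxation of (1.2) in the sense of [14], after a bound on $U$ and $V$ has been added. The second is a linear program.

### 3.3 The least order

**Corollary 3.1.** *Let $2\le k\le n/2$ and $0<\varepsilon\le1/2$. Let $m_*$ be the least order of a program that achieves (3.2). There are absolute constants $c',C'>0$ such that, when $\min\{n,\kappa\}$ is sufficiently large,*

$$\min\{n,\kappa\}^{c'}\le\log m_*\le C'\min\{n^2,\ \kappa\log n\}\,\log(\kappa/\varepsilon).$$

*In particular, for fixed $\varepsilon$ and $n\to\infty$, we have $\log m_*\le(\log n)^{O(1)}$ if and only if $\kappa\le(\log n)^{O(1)}$.*

*Proof.* Here $\mu\ge\frac12\min\{n,\kappa\}$, and $1-\varepsilon\ge\mu^{-c}$ for large $\mu$. Apply Theorems 3.1 and 3.3. □

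**Remark 3.2.** The symplectic eigenvalues of $K\oplus M$ are $\lambda_1,\dots,\lambda_n$. Restricting the input of a program to a linear subspace does not increase its order. Hence Theorem 3.1 also holds for the sum of the $k$ smallest symplectic eigenvalues of real symmetric $2n\times2n$ matrices with spectrum in $[1,\kappa]$. For the same reason it holds for complex Hermitian $K$ and $M$. ◇

## 4 Concluding remarks

The principle (1.2) gives the LR problem the concavity that eigenvalue sums have in the symmetric case. For $2\le k\le n-1$ it does not give a compact semidefinite form. With polynomially bounded condition numbers, even a crude approximation can require order $\exp(n^c)$. With fixed condition numbers and fixed accuracy, polynomial order is enough.

The lower bounds concern programs in which $K$ and $M$ enter affinely and whose optimal value approximates $s_k$. This is what is needed when $K$ and $M$ are themselves optimization variables. The bounds place no restriction on eigensolvers, or on programs built from a factorization of $K$ or $M$.

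We have not optimized the exponent $c$. The proof gives a very small value, so the lower bounds are asymptotic. Closing the gap in Corollary 3.1 remains open. Our results also do not decide whether, for fixed $\kappa$ and $n\to\infty$, the exponent of $n$ in the least order has to grow with $\kappa$.

## A Proofs of Theorems 3.1 – 3.3

The lower bounds rest on three lemmas. The first exhibits a quartic that is not a sum of squares. The second turns it into a function on the Boolean cube that needs high degree. The third realizes that function through (1.2), in the form required by Theorem 2.1.

For $0\le\lambda\le1$, $0<\eta\le1$, and $\xi=(u_1,u_2,v_1,v_2)\in(\mathbb R^2)^4$, put

$$g(\xi)=\lambda(\|u_1\|^2+\|v_1\|^2)+\|u_2\|^2+\|v_2\|^2+\eta^{-2}\|I_2-C(\xi)\|_{\rm F}^2-4\lambda-\eta^2, \tag{A.1}$$

where $C(\xi)=u_1v_1^{\rm T}+u_2v_2^{\rm T}$. Let $\Sigma$ be the cone of sums of squares of polynomials in $\xi$ of degree at most $2$.

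**Lemma A.1.** *There is an absolute constant $C_1\ge1$ such that, for all sufficiently small $\eta$, all $\lambda\in[0,1]$, and all $\sigma\in\Sigma$,*

$$\max_{\xi\in[-1,1]^8}|g(\xi)-\sigma(\xi)|\ge\eta^{C_1}.$$

*Proof.* We first show $g\notin\Sigma$. Suppose $g=\sum_l\phi_l^2$. Comparing terms of degree $4$, we see that the quadratic part of each $\phi_l$ vanishes wherever $C(\xi)=0$. In particular it vanishes when $u=(u_1,u_2)=0$ and when $v=(v_1,v_2)=0$. So it is bilinear in $u$ and $v$.

Keep only the $i$th entries of $u_1,u_2$ and the $j$th entries of $v_1,v_2$ nonzero. We get a bilinear form on $\mathbb R^2\times\mathbb R^2$ that vanishes on orthogonal pairs. It is therefore a multiple of the inner product, which is $C(\xi)_{(i,j)}$. Hence $\phi_l(\xi)=\widetilde\phi_l(\xi,C(\xi))$ for an affine function $\widetilde\phi_l(\xi,C)$.

Define $\widetilde g(\xi,C)$ by replacing $C(\xi)$ in (A.1) with an independent $2\times2$ matrix $C$. The polynomial $Q=\widetilde g-\sum_l\widetilde\phi_l^2$ has degree at most $2$ in $(\xi,C)$ and vanishes when $C=C(\xi)$. Give $u$, $v$, $C$ the bidegrees $(1,0)$, $(0,1)$, $(1,1)$. Each bihomogeneous component of $Q$ also vanishes when $C=C(\xi)$.

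- The components of bidegree $(i,0)$ or $(0,j)$ do not involve $C$, so they are zero.
- The component of bidegree $(2,2)$ involves only $C$. It is zero because $C(\xi)$ takes all values.
- The component of bidegree $(2,1)$ is $B_1(u_1,C)+B_2(u_2,C)$ with $B_1,B_2$ bilinear. Put $v_1=0$, so that $C(\xi)=u_2v_2^{\rm T}$, and vary $u_1$. This gives $B_1(u_1,u_2v_2^{\rm T})=0$, so $B_1=0$. Likewise $B_2=0$, and the component of bidegree $(1,2)$ is zero.

Only bidegree $(1,1)$ remains. Thus $Q=\operatorname{trace}(E^{\rm T}(C-C(\xi)))$ for some matrix $E$.

Now average the inequality $\widetilde g\ge Q$ over the two points

$$C=I_2,\qquad u_2=v_2=0,\qquad u_1=v_1=\sqrt2\,e_i\qquad(i=1,2).$$

The average of $C(\xi)$ is $I_2$, so the average of $Q$ is $0$. But $\widetilde g=-\eta^2$ at both points, a contradiction.

The cone $\Sigma$ is closed and semialgebraic. Hence the distance from $g$ to $\Sigma$ in the stated norm, minimized over $\lambda\in[0,1]$, is a positive semialgebraic function of $\eta$. Such a function is bounded below by a power of $\eta$ near $0$ [5, section 2.6]. □

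From now on $d$ is a large integer, and

$$\eta=d^{-1/(C_1+3)},\quad\rho=d^4,\quad r=\rho^4,\quad p=2r^2,\quad N=p^{20},\quad n_0=pN+2. \tag{A.2}$$

For $\zeta\in\{\pm1\}^{8\times r}$ put $\xi(\zeta)=\rho^{-3}\zeta\mathbf 1\in[-\rho,\rho]^8$.

**Lemma A.2.** *Let $d$ be sufficiently large and $\lambda\in[0,1]$. No multilinear polynomial $\Phi$ of degree at most $4d$, with values in a Euclidean space, satisfies*

$$\big|\,\|\Phi(\zeta)\|^2-g(\xi(\zeta))\,\big|\le1/d\quad\text{for all }\zeta\in\{\pm1\}^{8\times r}.$$

*Proof.* Suppose $\Phi$ does. All implied constants below are absolute. For $\varphi\in\mathbb R^8$, let the signs $\zeta_{li}$ be independent with means $\bar\zeta_{li}=\sin\varphi_l$. Their variances are $\cos^2\varphi_l$. Expanding $\Phi$ about $\bar\zeta$ gives

$$\mathsf E\|\Phi(\zeta)\|^2=\|\Theta(\varphi)\|^2,\qquad\Theta(\varphi)=\Big(\partial_{\mathcal S}\Phi(\bar\zeta)\prod_{(l,i)\in\mathcal S}\cos\varphi_l\Big)_{\mathcal S\subseteq[8]\times[r]},$$

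where $\partial_{\mathcal S}$ is the mixed derivative in the variables of $\mathcal S$.

The map $\Theta$ is a trigonometric polynomial of degree at most $4d$, and $\|\Theta\|=O(\rho^2/\eta)$ everywhere. Apply Bernstein's inequality to its inner product with each unit vector. This shows that its third derivatives are $O(d^3\rho^2/\eta)$. Let $\Theta_2(\xi)$ be the Taylor polynomial of degree $2$ of $\Theta(\xi/\rho)$ at $0$. For $\xi\in[-1,1]^8$,

$$\|\Theta(\xi/\rho)-\Theta_2(\xi)\|=O\Big(\frac{d^3}{\eta\rho}\Big)=O\Big(\frac1{\eta d}\Big). \tag{A.3}$$

Take $\varphi=\xi/\rho$. The $l$th entry of $\xi(\zeta)$ has mean $\rho\sin(\xi_l/\rho)=\xi_l+O(\rho^{-2})$. Its fourth central moment is $O(\rho^{-12}r^2)=O(\rho^{-4})$. Since $g$ is a quartic with coefficients $O(\eta^{-2})$,

$$\|\Theta(\xi/\rho)\|^2=g(\xi)+O\Big(\frac1d+\frac1{\eta^2\rho}\Big).$$

In particular $\|\Theta(\xi/\rho)\|=O(1/\eta)$. Together with (A.3), this gives

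$$\big|\,\|\Theta_2(\xi)\|^2-g(\xi)\,\big|=O\Big(\frac1{\eta^2d}\Big)=O(\eta^{C_1+1})\quad\text{on }[-1,1]^8.$$

As $\|\Theta_2\|^2\in\Sigma$, this contradicts Lemma A.1 for large $d$. □

**Lemma A.3.** *Let $d$ be sufficiently large. There are finite families of nonsingular $n_0\times n_0$ matrices $G_x$ and $T_y$, with $\|G_x^{\pm1}\|_2\le N^2$ and $\|T_y^{\pm1}\|_2\le N^3$, that have the following property. For $\lambda\in[0,1]$ put $(w_1,\dots,w_{n_0})=(\lambda,1,\dots,1)$ and*

$$F_\lambda(x,y)=\sum_{i=1}^{n_0}\ \sum_{j=n_0-1}^{n_0}w_i\Big[Z_{(i,j)}^2+(Z^{-1})_{(j,i)}^2\Big],\qquad Z=T_yG_x. \tag{A.4}$$

*Then every nonnegative matrix that differs entrywise from $F_\lambda-4\lambda-3\eta^2$ by at most $1/N$ has psd rank greater than $N^{d/16-15}$.*

*Proof.* We use the index sets of section 2.3 with $q=24$.

*The alphabet.* Let $b^1,\dots,b^4$ be the elements of $\{\pm1\}^2$. For each $a\in\{\pm1\}^2$ in turn, write down the six pairs

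$$(a,0),\ (a,b^1),\ (a,b^2),\ (a,b^3),\ (a,b^4),\ (a,0).$$

The letter $l\in[24]$ stands for the $l$th pair $(a,b)$ of this list. Call $l\in[23]$ of *type I* if the letters $l$ and $l+1$ have the same $a$. Otherwise call it of *type II*. In that case both letters have $b=0$.

*The matrices $G_x$.* Let $A,B\in\mathbb R^{pN\times2}$ have one row for each position of $x$. If the letter at that position stands for $(a,b)$, the two rows are $\rho^{-3}a^{\rm T}$ and $\rho^{-3}b^{\rm T}$. Put

$$G_x=\begin{pmatrix}I&A\\0&I_2\end{pmatrix}\begin{pmatrix}I&0\\-B^{\rm T}&I_2\end{pmatrix}.$$

Then $\|G_x^{\pm1}\|_2\le(1+\sqrt{2pN})^2\le N^2$. The last two columns of $G_x$ and of $G_x^{-\rm T}$ are, respectively,

$$\begin{pmatrix}A\\ I_2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}B\\ I_2-A^{\rm T}B\end{pmatrix}.$$

*The matrices $T_y$.* Let $y=(J,\omega)$. Give each unselected position the type of its entry of $\omega$. Define $A_0\in\mathbb R^{pN\times2}$ as follows. At an unselected position of type I, its row is $\rho^{-3}a^{\rm T}$, where $a$ is the common value of the two letters allowed there. All its other rows are zero.

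Label the $p=2r^2$ groups, and their selected positions, by the triples $(\alpha,i,j)\in[2]\times[r]\times[r]$. Let $O$ be an orthogonal $r\times r$ matrix with first row $\mathbf 1^{\rm T}/\sqrt r$. Let $O_y$ be the orthogonal $pN\times pN$ matrix that acts as $O\otimes O$ on the $r^2$ selected positions of each $\alpha$, and as the identity elsewhere. This square arrangement is borrowed from Shor's quantum code [21].

Let $D_y$ be the diagonal $pN\times pN$ matrix with entries

- $N^2$ at unselected positions of type I, and at selected positions $(\alpha,i,j)$ with $j>1$;
- $N^{-2}$ at unselected positions of type II, and at selected positions $(\alpha,i,1)$ with $i>1$;
- $1$ at the selected positions $(1,1,1)$ and $(2,1,1)$.

Let $\Pi_y$ be a permutation matrix that moves the selected position $(1,1,1)$ to the first place. Put

$$T_y=\begin{pmatrix}\Pi_yD_yO_y&0\\0&\eta I_2\end{pmatrix}\begin{pmatrix}I&-A_0\\0&I_2\end{pmatrix}.$$

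Then $\|T_y^{\pm1}\|_2\le N^2(1+\sqrt{2pN})\le N^3$. With $A'=A-A_0$, the last two columns of $Z$ and of $Z^{-\rm T}$ are

$$\begin{pmatrix}\Pi_yD_yO_yA'\\ \eta I_2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\Pi_yD_y^{-1}O_yB\\ \eta^{-1}(I_2-A'^{\rm T}B)\end{pmatrix}. \tag{A.5}$$

*The values on compatible pairs.* Take $\zeta\in\{\pm1\}^{8\times r}$. Split its $i$th column into four vectors $a_{1i},a_{2i},b_{1i},b_{2i}\in\{\pm1\}^2$. Then $\xi(\zeta)=(u_1,u_2,v_1,v_2)$ with

$$u_\alpha=\rho^{-3}\sum_ia_{\alpha i},\qquad v_\alpha=\rho^{-3}\sum_jb_{\alpha j}.$$

Let $z(\zeta)\in[24]^p$ have, in the group $(\alpha,i,j)$, the letter that stands for $(a_{\alpha i},b_{\alpha j})$. Suppose $x$ and $y$ are compatible and $x_J=z(\zeta)$.

At an unselected position, the row of $A'$ vanishes if the type is I, and the row of $B$ vanishes if the type is II. On the selected positions of a fixed $\alpha$, each column of $A'$ has the form $\mathbf a\otimes\mathbf 1$ and each column of $B$ has the form $\mathbf 1\otimes\mathbf b$. Since $O\mathbf 1=\sqrt r\,e_1$, the row $(\alpha,i,j)$ of $O_yA'$ vanishes for $j>1$, and that of $O_yB$ vanishes for $i>1$. The rows $(\alpha,1,1)$ of these two matrices are $u_\alpha^{\rm T}$ and $v_\alpha^{\rm T}$.

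Thus $O_yA'$ vanishes wherever $D_y$ equals $N^2$, and $O_yB$ vanishes wherever $D_y$ equals $N^{-2}$. It follows that

$$A'^{\rm T}B=(O_yA')^{\rm T}(O_yB)=u_1v_1^{\rm T}+u_2v_2^{\rm T}.$$

The rows at which $D_y\ne1$ contribute at most $N^{-4}(\|A'\|_{\rm F}^2+\|B\|_{\rm F}^2)\le4pN^{-3}\le1/N$ to (A.4). By (A.5) and (A.1),

$$0\le F_\lambda(x,y)-4\lambda-3\eta^2-g(\xi(\zeta))\le1/N. \tag{A.6}$$

*The rank bound.* For all $x$ and $y$,

$$\|Z\|_{\rm F}^2+\|Z^{-1}\|_{\rm F}^2\le2n_0N^{10}\le2N^{12}. \tag{A.7}$$

So a matrix as in the statement has entries in $[0,N^{13}]$. If its psd rank were at most $N^{d/16-15}$, Theorem 2.1 would apply with $C=13$. By (A.6), the resulting $\Phi$ would satisfy

$$\big|\,\|\Phi(z(\zeta))\|^2-g(\xi(\zeta))\,\big|\le3/N\le1/d\quad\text{for all }\zeta.$$

Each letter of $z(\zeta)$ depends on four signs. So $\Phi(z(\zeta))$ is a multilinear polynomial of degree at most $4d$, contrary to Lemma A.2. □

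***Proof* of Theorem 3.1.** Let $d$ be the largest integer for which (A.2) gives $N^{26}\le\mu$. Since $N=2^{20}d^{640}$, there is an absolute $c>0$ such that, for large $\mu$,

$$d\ge\mu^c\qquad\text{and}\qquad3\eta^2\le\mu^{-c}. \tag{A.8}$$

Also $n\ge2n_0$.

We place $\ell$ copies of the construction in Lemma A.3 inside a problem of size $n$, transposing it when $k$ is large.

- If $k\le n/2$, put $(T,G)=(T_y,G_x)$, $\mathcal R=\{2,\dots,n_0\}$, $\mathcal C=\{n_0-1,n_0\}$, and $\ell=\lfloor\min\{k/2,\ n/(2n_0)\}\rfloor$.
- If $k>n/2$, put $(T,G)=(G_x^{\rm T},T_y^{\rm T})$, $\mathcal R=\{n_0-1,n_0\}$, $\mathcal C=\{2,\dots,n_0\}$, and $\ell=\lfloor\min\{n-k,\ n/(2n_0)\}\rfloor$.

In both cases $|\mathcal R|+|\mathcal C|=n_0+1$, $\ell\ge1$, and $k/\ell\le4n_0n/(n-k)$. The integers

$$k'=k-\ell|\mathcal C|,\qquad k''=n-k-\ell(n_0-|\mathcal C|)$$

are nonnegative, and $\ell n_0+k'+k''=n$.

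Put $\nu=N^{-14}(n-k)/n$. For an $n_0\times n_0$ matrix $X$ define

$$\iota(X)=(I_\ell\otimes X)\oplus\nu I_{k'}\oplus I_{k''}.$$

Let $\Lambda_0$ be diagonal, with entry $1$ on $\mathcal R$ and $\nu$ elsewhere. The test problems are

$$K_T=\iota(T^{\rm T}\Lambda_0T),\qquad M_T=\iota(T^{-1}\Lambda_0T^{-\rm T}).$$

By (2.1), exactly $k-\ell$ of their positive eigenvalues equal $\nu$, and the others equal $1$. Hence

$$s_k(K_T,M_T)\ge\ell. \tag{A.9}$$

Put $\gamma=\nu N^{-6}$. The spectra of $K_T$ and $M_T$ lie in $[\gamma,N^6]$, and $N^6\le\gamma\kappa$ because $\mu\ge N^{26}$. Replace $f$ by $\gamma f(K/\gamma,M/\gamma)$. This function is given by a program of the same order. It satisfies (3.1) on $\gamma\mathcal P_{n,\kappa}$, which contains the test problems.

Let $U_G$ be $(I_\ell\otimes G_{(:,\mathcal C)})\oplus I_{k'}$ followed by $k''$ zero rows. Define $V_G$ in the same way from $G^{-\rm T}$. Then $U_G^{\rm T}V_G=I_k$, and

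$$\frac1\ell\operatorname{trace}(U_G^{\rm T}K_TU_G+V_G^{\rm T}M_TV_G)=\sum_{i=1}^{n_0}\sum_{j\in\mathcal C}(\Lambda_0)_{(i,i)}\Big[(TG)_{(i,j)}^2+((TG)^{-1})_{(j,i)}^2\Big]+\frac{2\nu k'}\ell. \tag{A.10}$$

Since $TG$ is $Z$ or $Z^{\rm T}$, the terms with $i\in\mathcal R$ add up to $F_0(x,y)$. By (A.7), the remaining terms add up to at most $2\nu N^{12}+2\nu k/\ell\le1/N$.

Now consider all $(K_0,M_0,t,w)$ such that $(K_0,M_0)\in\gamma\mathcal P_{n_0,\kappa}$ and $(\iota(K_0),\iota(M_0),t,w)$ is feasible for the program of $f$. This set is described by affine equations and a linear matrix inequality of order $m+4n_0$. On it we have $t\le s_k(\iota(K_0),\iota(M_0))$. So, by the minimization principle (1.2), the affine functions

$$\frac1\ell\Big[\operatorname{trace}\big(U_G^{\rm T}\iota(K_0)U_G+V_G^{\rm T}\iota(M_0)V_G\big)-2t\Big]$$

are nonnegative on it.

By (3.1), (A.8), and (A.9), $f(K_T,M_T)\ge3\eta^2\ell$. Hence each test problem has a feasible point with $t=t_T\ge\frac32\eta^2\ell$. Apply Lemma 2.1 to these points and functions. Then add the nonnegative matrix with entries $2t_T/\ell-3\eta^2$, which has psd rank at most $1$.

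We find that the matrix (A.10), with $3\eta^2$ subtracted from every entry, is nonnegative and has psd rank at most $m+4n_0+2$. Lemma A.3 with $\lambda=0$ gives

$$m+4n_0+2>N^{d/16-15}.$$

For large $d$ this implies $m>e^d\ge\exp(\mu^c)$. □

***Proof* of Theorem 3.2.** Follow the previous proof with $k=2$, so that $\ell=1$ and $k'=0$, but take $\nu=1/2$. The test problems still lie in $\gamma\mathcal P_{n,\kappa}$ with $\gamma=\nu N^{-6}$. Their positive eigenvalues are $\frac12,1,\dots,1$, and (A.10) equals $F_{1/2}(x,y)$.

Suppose $f(K_T,M_T)>1+\frac32\eta^2$ for every $T$. The same use of Lemma 2.1 shows that $F_{1/2}-2-3\eta^2$ is nonnegative and has psd rank at most $m+4n_0+2$. Lemma A.3 with $\lambda=1/2$ then gives $m>\exp(\mu^c)$, contrary to the hypothesis.

So some test problem has $f\le(2+3\eta^2)\lambda_1$. Use (A.8) and undo the scaling by $\gamma$. □

***Proof* of Theorem 3.3.** *The first bound.* Let $\mathcal V$ be the set of triples $(U,V,W)$, with $W\in\mathbb R^{k\times k}$, such that

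$$U^{\rm T}V=I_k,\qquad U^{\rm T}U+V^{\rm T}V+W^{\rm T}W=2\kappa I_k.$$

Call a function on $\mathcal V$ *certified* if it agrees there with a sum of squares of polynomials of degree at most $2D+2$. Define

$$f(K,M)=\sup\Big\{t\,:\,\tfrac12\operatorname{trace}(U^{\rm T}KU+V^{\rm T}MV)-t\ \text{ is certified}\Big\}.$$

Write the sum of squares through its Gram matrix. Agreement on $\mathcal V$ is a linear condition, so this is a program of the form (1.5). There are at most $3n^2$ variables, so its order is at most $(3n^2+1)^{2D+2}\le(2n)^{4D+4}$.

Fix $(K,M)\in\mathcal P_{n,\kappa}$ and take $T$ from (2.1). By (2.3), the minimizer (2.2) extends to a point of $\mathcal V$. Thus $f\le s_k$.

For the other inequality, put $X=\frac12(TU+T^{-\rm T}V)$ and $Y=\frac12(TU-T^{-\rm T}V)$. On $\mathcal V$ we have $X^{\rm T}X=I_k+Y^{\rm T}Y$. With $\lambda_0=0$,

$$\tfrac12\operatorname{trace}(U^{\rm T}KU+V^{\rm T}MV)=\|\Lambda^{1/2}Y\|_{\rm F}^2+\sum_{j=0}^{n-1}(\lambda_{j+1}-\lambda_j)\,\|X_{(j+1:n,:)}\|_{\rm F}^2. \tag{A.11}$$

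We claim that

$$\|X_{(j+1:n,:)}\|_{\rm F}^2-(k-j)+j\varepsilon/\kappa\quad\text{is certified for } 0\le j<k. \tag{A.12}$$

For $j=0$ this function is $\|Y\|_{\rm F}^2$. For $j\ge1$, split $X$ into its first $j$ rows $X_1$ and the remaining rows $X_2$. Put $P=X_1^{\rm T}X_1$ and $P'=X_1X_1^{\rm T}$. On $\mathcal V$,

$$\kappa^2I-P=\tfrac12U^{\rm T}(\kappa I-T^{\rm T}T)U+\tfrac12V^{\rm T}(\kappa I-T^{-1}T^{-\rm T})V+\tfrac\kappa2W^{\rm T}W+Y^{\rm T}Y+X_2^{\rm T}X_2.$$

By (2.3), the right-hand side is $Z^{\rm T}Z$ for a matrix $Z$ that is linear in $(U,V,W)$. It follows that

$$\kappa^2I-P'=\kappa^{-2}\big[(\kappa^2I-P')^2+X_1Z^{\rm T}ZX_1^{\rm T}\big].$$

By the Markov–Lukács theorem [23, Theorem 1.21.1], a polynomial $h$ of degree at most $2D+1$ that is nonnegative on $[0,\kappa^2]$ has the form

$$h(s)=s\,\sigma_1(s)+(\kappa^2-s)\,\sigma_2(s),$$

where $\sigma_1$ and $\sigma_2$ are sums of squares of polynomials of degree at most $D$. For such $h$, the last two matrix identities show that $\operatorname{trace}(X_2h(P)X_2^{\rm T})$ and $\operatorname{trace}(h(P'))$ are certified.

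Let $\psi$ be the Chebyshev polynomial of degree $D$ for the interval $[1,\kappa^2]$, scaled so that $\psi(0)=1$. Then $|\psi|\le1$ on $[0,\kappa^2]$. On $[1,\kappa^2]$,

$$\psi^2\le4\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2D}\le4e^{-4D/\kappa}\le\varepsilon/\kappa^3.$$

So $\chi(s)=(1-s)\psi(s)^2$ satisfies $\chi(0)=1$ and $\chi+\varepsilon/\kappa\ge0$ on $[0,\kappa^2]$.

We have $X_2^{\rm T}X_2=I-P+Y^{\rm T}Y$ on $\mathcal V$. Also $\operatorname{trace}\chi(P)=\operatorname{trace}\chi(P')+k-j$, because the positive powers of $P$ and $P'$ have equal traces. Therefore

$$\|X_2\|_{\rm F}^2-(k-j)+\frac{j\varepsilon}\kappa=\operatorname{trace}\big(X_2(I-\psi(P)^2)X_2^{\rm T}\big)+\|Y\psi(P)\|_{\rm F}^2+\operatorname{trace}\Big(\chi(P')+\frac\varepsilon\kappa I_j\Big).$$

All three terms on the right are certified, which proves (A.12).

Insert (A.12) into (A.11). Since $\sum_{j<k}(\lambda_{j+1}-\lambda_j)(k-j)=s_k$, we obtain

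$$f\ge s_k-k\lambda_k\varepsilon/\kappa\ge s_k-k\varepsilon\ge(1-\varepsilon)s_k.$$

*The second bound.* Choose an $\varepsilon/2$-net $\{(K_i,M_i)\}\subset\mathcal P_{n,\kappa}$ in the norm $\max\{\|K\|_2,\|M\|_2\}$. By comparison of volumes, it can be taken to have at most $(5\kappa/\varepsilon)^{n(n+1)}$ points. Let $(U_i,V_i)$ attain the minimum in (1.2) for $(K_i,M_i)$, and put

$$\phi_i(K,M)=\tfrac12\operatorname{trace}(U_i^{\rm T}KU_i+V_i^{\rm T}MV_i).$$

Then $\phi_i\ge s_k$ on $\mathcal P_{n,\kappa}$.

Suppose $(K,M)\in\mathcal P_{n,\kappa}$ is within $\varepsilon/2$ of $(K_i,M_i)$. Then each of $K,K_i$ is at most $1+\varepsilon/2$ times the other in the semidefinite order, and likewise for $M,M_i$. By (1.2),

$$\phi_i(K,M)\le(1+\varepsilon/2)\,s_k(K_i,M_i)\le(1+\varepsilon/2)^2s_k(K,M).$$

So $f=(1+\varepsilon/2)^{-2}\min_i\phi_i$ satisfies (3.2). It is given by a program with one linear inequality for each point of the net. □

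## References

[1] F. Alizadeh. Interior point methods in semidefinite programming with applications to combinatorial optimization. *SIAM J. Optim.*, 5:13–51, 1995.

[2] Z. Bai and R.-C. Li. Minimization principles for the linear response eigenvalue problem I: Theory. *SIAM J. Matrix Anal. Appl.*, 33:1075–1100, 2012.

[3] Z. Bai and R.-C. Li. Minimization principles for the linear response eigenvalue problem II: Computation. *SIAM J. Matrix Anal. Appl.*, 34:392–416, 2013.

[4] R. Bhatia and T. Jain. On symplectic eigenvalues of positive definite matrices. *J. Math. Phys.*, 56:112201, 2015.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin, 1998.

[6] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

[7] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 153:179–199, 2015.

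[8] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. arXiv:1905.02575, 2019.

[9] H. Fawzi and J. Saunderson. Lieb's concavity theorem, matrix geometric means, and semidefinite optimization. *Linear Algebra Appl.*, 513:240–263, 2017.

[10] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2):17, 2015.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

[12] T. Hiroshima. Additivity and multiplicativity properties of some Gaussian channels for Gaussian inputs. *Phys. Rev. A*, 73:012330, 2006.

[13] J. Kovač-Striko and K. Veselić. Trace minimization and definiteness of symmetric pencils. *Linear Algebra Appl.*, 216:139–158, 1995.

[14] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11:796–817, 2001.

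[15] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. 47th ACM Symposium on Theory of Computing*, pages 567–576, 2015.

[16] OpenAI. Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math, 2026.

[17] M. L. Overton and R. S. Womersley. On the sum of the largest eigenvalues of a symmetric matrix. *SIAM J. Matrix Anal. Appl.*, 13:41–45, 1992.

[18] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 64(6):41, 2017.

[19] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2:26–44, 2018.

[20] X. Shan and M. Shao. A structure-preserving LOBPCG algorithm for the Bethe-Salpeter eigenvalue problem. arXiv:2603.07910, 2026.

[21] P. W. Shor. Scheme for reducing decoherence in quantum computer memory. *Phys. Rev. A*, 52:R2493–R2496, 1995.

[22] N. T. Son, P.-A. Absil, B. Gao, and T. Stykel. Symplectic eigenvalue problem via trace minimization and Riemannian optimization. arXiv:2101.02618, 2021.

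[23] G. Szegő. *Orthogonal Polynomials.* 4th edition, American Mathematical Society, Providence, 1975.

[24] D. J. Thouless. Vibrational states of nuclei in the random phase approximation. *Nuclear Physics*, 22:78–95, 1961.

[25] A. Uhlmann. On "partial" fidelities. *Rep. Math. Phys.*, 45:407–418, 2000.

[26] J. Wang, N. Xiao, and X. Liu. Exact quadratic penalty function for symplectic eigenvalue problem. arXiv:2604.19229, 2026.

[27] J. Watrous. Simpler semidefinite programs for completely bounded norms. *Chicago J. Theoret. Comput. Sci.*, Article 8, 2013.
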